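# How Many Denoiser Calls Does RED-PRO Need? Optimal Convex Minimization over Fixed-Point Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

RED-PRO minimizes a convex data fidelity over the fixed-point set of a denoiser. Its convergence is known for demicontractive, strictly pseudo-contractive (SPC) and gradient step (GS) denoisers, but its optimal cost has been unknown. We determine the number of denoiser calls that a deterministic method needs in high dimension to reach relative fixed-point residual $\varepsilon$ and relative objective excess $\delta$. When the optimal value is given, the answer is $\lceil\varepsilon^{-2}\rceil-1$ for demicontractive denoisers, $\frac{1}{4\varepsilon(\varepsilon+\delta)}+O(1/\varepsilon)$ for SPC denoisers, and of order $(\varepsilon(\varepsilon+\delta))^{-1/2}$ for GS denoisers with a convex potential. For $\delta\ge\varepsilon$, the same orders hold without the optimal value. At equal accuracies, pseudo-contractivity therefore saves only a constant factor over demicontractivity, whereas a convex potential reduces the cost to its square root. We also show that one linear constraint destroys Halpern's acceleration: the minimax residual of a nonexpansive map after $N$ calls rises from $2D/(N+1)$ to exactly $D/\sqrt N$.

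## 1 Introduction

Convergence proofs for denoiser-based reconstruction rest on inequalities satisfied by the denoiser. A map $T:\mathbb R^n\to\mathbb R^n$ with residual $R=I-T$ is $d$-strictly pseudo-contractive ($d$-SPC), for $d<1$, if

$$\|T(x)-T(y)\|^2\le\|x-y\|^2+d\|R(x)-R(y)\|^2\qquad\text{for all }x,y. \tag{1}$$

It is $d$-demicontractive if (1) is required only for $y\in\mathrm{Fix}(T)$. In both cases $\mathrm{Fix}(T)$ is closed and convex. The RED-PRO model [6] uses this set as the prior and solves

$$f^*=\min_{x\in\mathrm{Fix}(T)}f(x) \tag{2}$$

for a convex fidelity $f$, by hybrid steepest descent [28].

Zhang, Zeng, Deng and Wang [31] observed that a GS denoiser $T=I-\nabla\psi$ with a smooth input convex potential is SPC. They concluded that such denoisers suffice for RED-PRO. For steps of size $k^{-\alpha}$, they bounded the objective excess of the best iterate by $O(k^{\alpha-1}+k^{-\alpha})$.

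That bound does not measure feasibility, and an unconstrained minimizer of $f$ would satisfy it too. Its proof also uses the potential only to verify (1). This raises two questions. How fast can feasibility and optimality be reached together? And which property of the denoiser determines the speed? Table 1 answers both. **The acceleration comes from the potential, and it is lost if a GS denoiser is treated merely as an SPC operator.**

*Table 1: Optimal number of calls for residual $\varepsilon$ and objective excess $\delta$. For the second column see [22, 16, 19] and Appendix B.*

| Denoiser | No objective | RED-PRO, $f^*$ given | RED-PRO, $\delta=\varepsilon$, $f^*$ unknown |
|---|---|---|---|
| Demicontractive | $\Theta(\varepsilon^{-2})$ | $\lceil\varepsilon^{-2}\rceil-1$ | $\Theta(\varepsilon^{-2})$ |
| SPC | $\Theta(\varepsilon^{-1})$ | $\frac1{4\varepsilon(\varepsilon+\delta)}+O(\frac1\varepsilon)$ | $\Theta(\varepsilon^{-2})$ |
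| GS, convex potential | $\Theta(\varepsilon^{-1/2})$ | $\Theta\big((\varepsilon(\varepsilon+\delta))^{-1/2}\big)$ | $\Theta(\varepsilon^{-1})$ |

Our contributions are as follows.

1. **Lower bounds.** For SPC and GS denoisers, the two accuracies interact multiplicatively. This happens for a linear objective that is fully known to the method. In the SPC case, the hard denoiser is affine.
2. **Matching algorithms.** An anchored form of RED-PRO attains the SPC bound, including its leading constant. For GS denoisers, the upper and lower bounds differ asymptotically by a factor of at most $\sqrt2$, and they agree when $\varepsilon\ll\delta\ll1$.
3. **An exact minimax rate.** For a nonexpansive map and an affine constraint, the optimal residual is exactly $D/\sqrt N$ for every $N\ge1$.

## 2 Related works

### 2.1 Denoiser priors and RED-PRO

RED-PRO [6] grew out of regularization by denoising [24]. Firmly nonexpansive and SPC denoisers have been trained with Jacobian penalties [23, 27], and GS denoisers were introduced in [5, 11]. Constraining the fidelity to a prescribed level, as in [3], is close to our setting with $f^*$ given. The convergence theory of hybrid steepest descent [28, 29] is asymptotic.

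### 2.2 Complexity of fixed-point and bilevel problems

Without an objective, Halpern's iteration [10] has residual at most $2D/(N+1)$ [17, 14, 7]. Park and Ryu [22] proved that this is exactly optimal, and Yoon and Grimmer [30] study the structure of the methods that attain it. These results involve one operator and no side constraint. Our SPC instance starts from the shift operator of [22] and adds a coupling to the objective.

For a convex lower-level objective, (2) is a simple bilevel problem [25, 18, 13]. Zhang, Chen, Xu and Zhang [32] obtain near-optimal rates when feasibility is measured by $\psi-\min\psi$. Their bounds add the costs of two single-level problems, and they already give $\widetilde O(1/\varepsilon)$ GS calls for residual $\varepsilon$. They also show that zero-respecting methods cannot in general control $|f-f^*|$, which motivates the one-sided criterion used here. For bilevel monotone variational inequalities, Samadi and Yousefian [26] obtain $O(\varepsilon^{-2})$ iterations in terms of gap functions.

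To our knowledge, no earlier lower bound shows that (2) is harder than its two levels taken separately. Our upper bounds combine regularization with known accelerated methods. The demicontractive case is elementary and close to classical subgradient bounds [20]; we include it to complete the comparison.

## 3 Preliminaries

Expanding (1) gives the equivalent inequality

$$\langle R(x)-R(y),x-y\rangle\ge\lambda\|R(x)-R(y)\|^2,\qquad\lambda=\tfrac{1-d}2 .$$

The gradient of an $L$-smooth convex function satisfies it with $\lambda=1/L$. Replacing $T$ by $I-\lambda R$ changes neither the fixed points nor the cost of a call. We therefore normalize $\lambda=1$.

**Definition 3.1.** We consider three classes $\mathcal G\subset\mathcal P\subset\mathcal D$ of maps that have fixed points.

- $T\in\mathcal D$ if $T$ is continuous and $\langle R(x),x-z\rangle\ge\|R(x)\|^2$ for all $x$ and all $z\in\mathrm{Fix}(T)$.
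- $T\in\mathcal P$ if $2T-I$ is nonexpansive.
- $T\in\mathcal G$ if $R=\nabla\psi$ for a convex $1$-smooth function $\psi$. In this case a call may also return $\psi(x)$.

After normalization, firmly nonexpansive, averaged, nonexpansive and SPC denoisers all give the class $\mathcal P$.

**Definition 3.2.** Let $f$ be convex and $G$-Lipschitz. Suppose (2) has a solution $x^*$ with $\|x^*-x_0\|\le D$. A point $x$ is an *$(\varepsilon,\delta)$-solution* if

$$\|R(x)\|\le\varepsilon D,\qquad f(x)-f^*\le\delta GD .$$

A method is given $x_0$, $D$, $G$ and $f$. It may call $T$ at arbitrary points, and all other computation is free. We write $N_{\mathcal K}(\varepsilon,\delta)$ for the least number of calls with which a deterministic method finds such a point, for every $T\in\mathcal K$, every $f$ and every dimension. We write $N^*_{\mathcal K}(\varepsilon,\delta)$ for the same quantity when $f^*$ is also given.

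Clearly $N^*_{\mathcal K}\le N_{\mathcal K}$. By rescaling, we take $x_0=0$ and $D=G=1$ in all proofs.

We use three known tools. The first is the invariant of Halpern's iteration, which is proved in Appendix A for completeness.

**Proposition 3.3** ([17, 14, 7]). *Let $S$ be nonexpansive, $F=(I-S)/2$, and $v_k=\frac{v_0+kS(v_{k-1})}{k+1}$. Then for every $N\ge0$,*

$$N\|F(v_N)\|^2+\langle F(v_N),v_N-v_0\rangle\le0 .$$

**Theorem 3.4.** *Let $\psi$ be convex and $1$-smooth, and let $h$ be proper, closed and convex. Suppose $\Psi=\psi+h$ has a minimizer within distance $r$ of the starting point. With $K\ge1$ evaluations of $\nabla\psi$, together with proximal steps on $h$, one can find either of the following:*

*(a) a point $x$ with $\Psi(x)-\min\Psi\le r^2/K^2$, by OptISTA [12];*

*(b) a point $x$ with $\mathrm{dist}(0,\partial\Psi(x))\le c_0r/K^2$, by FISTA followed by FISTA-G [16]. Here $c_0$ is an absolute constant.*

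The third tool is the resisting oracle of [20]. Fix $M=N+1$, a dimension $n\ge2M+1$, and a unit vector $e_0$. A *frame* is an orthonormal family $e_1,\dots,e_M$ orthogonal to $e_0$. We write $w=\langle e_0,x\rangle$ and $\xi_j=\langle e_j,x\rangle$.

A family of denoisers indexed by frames is a *chain* if it has the following property: whenever $\xi_k=\dots=\xi_M=0$, the answer to a call at $x$ depends on the frame only through $e_1,\dots,e_k$.

**Lemma 3.5.** *Consider a chain for which $f$ and $f^*$ do not depend on the frame. For every deterministic method with $N$ calls, there is a frame for which the output satisfies $\xi_M=0$.*

*Proof.* Regard the output as the $M$-th query. When the $k$-th query $x_k$ is made, choose $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to $x_1,\dots,x_k$. Every later frame vector will also be orthogonal to $x_k$, so the answer at $x_k$ is already determined. $\square$

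## 4 The optimal cost of RED-PRO

### 4.1 Main results

**Theorem 4.1.** *Let $0<\varepsilon<1$, $0\le\delta\le1$ and $\tau=\varepsilon(\varepsilon+\delta)$.*

*(i) For demicontractive denoisers,*
$$N^*_{\mathcal D}=\lceil\varepsilon^{-2}\rceil-1,\qquad N_{\mathcal D}\le\varepsilon^{-2}+\delta^{-1}+1 .$$

*(ii) For SPC denoisers,*
$$\frac1{4\tau}-1\le N^*_{\mathcal P}\le\frac1{4\tau}+\frac2\varepsilon,\qquad N_{\mathcal P}\le\frac{1+O(\delta^{2/3})}{4\varepsilon\delta}.$$

*(iii) For GS denoisers, $1+N^*_{\mathcal G}=\Theta(\tau^{-1/2})$ and $N_{\mathcal G}=O((\varepsilon\delta)^{-1/2})$. Moreover, as $\varepsilon+\delta\to0$,*
$$\frac{1-o(1)}{\sqrt\tau}\le N^*_{\mathcal G}\le\frac{1+o(1)}{\sqrt{\tau-\varepsilon^2/2}} .$$

*The bounds on $N_{\mathcal K}$ assume $\delta>0$. All implied constants are absolute.*

**Theorem 4.2.** *Let $U$ be nonexpansive. Let $C$ be a given affine subspace that contains a fixed point of $U$ within distance $D$ of $x_0$. Among deterministic methods that make $N\ge1$ calls and return $x\in C$, the smallest worst-case value of $\|x-U(x)\|$ is exactly $D/\sqrt N$. The lower bound already holds for affine $U$ and a hyperplane $C$.*

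**Corollary 4.3.** *If $\delta\ge\varepsilon$, then*
$$1+N_{\mathcal D}=\Theta(\varepsilon^{-2}),\qquad1+N_{\mathcal P}=\Theta\big((\varepsilon\delta)^{-1}\big),\qquad1+N_{\mathcal G}=\Theta\big((\varepsilon\delta)^{-1/2}\big).$$
*For $0<\delta<\varepsilon$, the ratio $(1+N_{\mathcal K})/(1+N^*_{\mathcal K})$ is $O(\log(2/\delta))$ for each of the three classes.*

Sections 4.2 and 4.3 prove Theorem 4.2 and the bounds on $N^*_{\mathcal P}$. The remaining claims are proved in Appendices B–E.

### 4.2 Pseudo-contractivity does not allow acceleration

The hard denoiser passes an error along a chain of hidden coordinates and then transfers it into the coordinate measured by the objective. A method that has not reached the end of the chain can cancel the resulting residual only by increasing the objective.

Put $s=M^{-1/2}$ and $x^*=-s\sum_{j=1}^Me_j$, so that $\|x^*\|=1$. Let $\eta_j=\xi_j+s$ be the coordinates of $x-x^*$. For $c^2+\sigma^2=1$ and $\kappa\in\{0,1\}$, define

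$$U(x)=x^*+\kappa(\sigma w-c\eta_M)e_1+\sum_{j<M}\eta_je_{j+1}+(\sigma\eta_M+cw)e_0,\qquad T=\frac{I+U}2. \tag{3}$$

The map $(\eta_M,w)\mapsto(\sigma w-c\eta_M,\ \sigma\eta_M+cw)$ is orthogonal. Hence $U$ is nonexpansive and $T\in\mathcal P$. Also $U(x^*)=x^*$.

If $\xi_k=\dots=\xi_M=0$, then $\eta_M=s$ and

$$U(x)=\big(\kappa(\sigma w-cs)-s\big)e_1+\sum_{j<k}\xi_je_{j+1}+(\sigma s+cw)e_0 .$$

Thus (3) is a chain, and by Lemma 3.5 we may assume that the output has $\eta_M=s$.

**Proposition 4.4.** *Take $\kappa=0$ and $(c,\sigma)=(\delta,s)/\sqrt{\delta^2+s^2}$. Then $\mathrm{Fix}(T)=\{x^*\}$. If a point $x$ satisfies $\xi_M=0$, $w\le\delta$ and $\|R(x)\|\le\varepsilon$, then $4\varepsilon(\varepsilon+\delta)M\ge1$.*

*Proof.* At a fixed point, (3) gives $\eta_1=0$, and then $\eta_j=0$ for all $j$. Next $w=cw$, so $w=0$ because $c<1$. The component orthogonal to $e_0,\dots,e_M$ vanishes as well. This proves the first claim.

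For the second, note that $2R=I-U$, and take the component along $e_0$:

$$2\varepsilon\ge-2\langle R(x),e_0\rangle=\sigma s-(1-c)w\ge\sigma s+c\delta-\delta=\sqrt{\delta^2+s^2}-\delta .$$

Adding $\delta$ and squaring gives $4\varepsilon(\varepsilon+\delta)\ge s^2=1/M$. $\square$

Now take $f(x)=w$, for which $f^*=0$. Proposition 4.4 gives $N^*_{\mathcal P}+1\ge1/(4\tau)$.

*Proof of the lower bound in Theorem 4.2.* Take $\kappa=1$, $c=1/N$ and $C=e_0^\perp$. The set $C$ contains $x^*$. At the output, $w=0$ and $\eta_M=s$. The coordinates of $x-U(x)$ along $e_1,\dots,e_M$ are

$$\eta_1+cs,\quad\eta_2-\eta_1,\quad\dots,\quad\eta_M-\eta_{M-1},$$

and they sum to $(1+c)s$. The coordinate along $e_0$ is $-\sigma s$. Using the Cauchy–Schwarz inequality and $(1+c)/M=c$, we get

$$\|x-U(x)\|^2\ge s^2\Big(\frac{(1+c)^2}M+1-c^2\Big)=s^2(1+c)=\frac1N .\qquad\square$$

### 4.3 Anchored RED-PRO is optimal

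Algorithm 1 applies Halpern's iteration to a proximal step followed by a reflected denoising step. The function $h$ carries the information about $f$.

---

**Algorithm 1** Anchored RED-PRO

**Require:** $x_0$, a budget $N$, a denoiser $T\in\mathcal P$, and a proper closed convex function $h$.

1. $v_0=x_0$
2. **for** $k=1,\dots,N$ **do**
3. $\quad y=\mathrm{prox}_{2h}(v_{k-1})$
4. $\quad v_k=\frac1{k+1}x_0+\frac k{k+1}\big(2T(y)-y\big)$
5. **end for**

**Ensure:** $x=\mathrm{prox}_{2h}(v_N)$.

---

**Proposition 4.5.** *Let $x$ be the output of Algorithm 1. Put $q=(v_N-x)/2\in\partial h(x)$ and $F=R(x)+q$. Then, with $M=N+1$,*

$$\langle q,x-x^*\rangle+\|q\|^2\le\|F\|-M\|F\|^2\le\frac1{4M}. \tag{4}$$

*Proof.* The map $S=(2T-I)\circ\mathrm{prox}_{2h}$ is nonexpansive, and $(v_N-S(v_N))/2=F$. Proposition 3.3, with $v_0=0$ and $v_N=x+2q$, gives

$$\langle F,x-x^*\rangle\le-N\|F\|^2-2\langle F,q\rangle+\|F\| .$$

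On the other hand,

$$\langle F-q,x-x^*\rangle=\langle R(x),x-x^*\rangle\ge\|R(x)\|^2=\|F\|^2-2\langle F,q\rangle+\|q\|^2 .$$

Subtracting the second inequality from the first cancels the terms in $\langle F,q\rangle$ and gives (4). $\square$

*Proof of the upper bound on $N^*_{\mathcal P}$.* Let $C=\{f\le f^*\}$, and choose

$$M=\Big\lceil\frac1{4\tau}+\frac2\varepsilon\Big\rceil,\qquad\mu=\varepsilon-\frac1M>0,\qquad h=\mu\,\mathrm{dist}(\cdot,C).$$

Since $x^*\in C$, we have $\langle q,x-x^*\rangle\ge h(x)\ge0$. Hence (4) gives $\|F\|\le1/M$. As $\|q\|\le\mu$, it follows that $\|R(x)\|\le\mu+1/M=\varepsilon$.

If $x\in C$, we are done. Otherwise $\|q\|=\mu$, and (4) gives $\mu\,(\mathrm{dist}(x,C)+\mu)\le1/(4M)$. The choice of $M$ ensures that

$$\mu(\mu+\delta)\ge\tau-\frac{2\varepsilon+\delta}M\ge\frac1{4M}.$$

Therefore $\mathrm{dist}(x,C)\le\delta$, and so $f(x)-f^*\le\delta$. $\square$

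*Proof of the upper bound in Theorem 4.2.* Let $x^*\in C$ be the fixed point. Apply Halpern's iteration to $P_C\circ U$, starting from $v_0=P_Cx_0$. Then $\|v_0-x^*\|\le1$, and all iterates lie in $C$.

At $x=v_N$, the vector $F$ of Proposition 3.3 is the orthogonal projection of $R(x)=(x-U(x))/2$ onto the direction space of $C$. Since $x-x^*$ lies in that space,

$$\|R(x)\|^2\le\langle R(x),x-x^*\rangle=\langle F,x-x^*\rangle\le\|F\|-N\|F\|^2\le\frac1{4N}.$$

Hence $\|x-U(x)\|\le1/\sqrt N$. $\square$

## 5 Consequences

### 5.1 The two constructions of Zhang et al.

Besides the GS denoiser, [31, Proposition 4.3] proposes residuals of the form $LI+R_\theta$, where $R_\theta$ is $L$-Lipschitz. The instance (3) has this form, with $L=1/2$ and the affine map $R_\theta=-U/2$. For this form of denoiser, no deterministic method with $N$ calls can guarantee that both errors are below $(8(N+1))^{-1/2}$. In particular, the exponent $1/2$ in [31, Theorem 4.6] cannot be improved together with the residual by an argument that uses only (1). For GS denoisers, both errors can be made $O(1/N)$.

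Table 2 evaluates the proved bounds at one accuracy. These are worst-case counts, not experimental results.

*Table 2: Bounds on $N^*_{\mathcal K}(10^{-3},0)$.*

| Class | Lower bound | Upper bound |
|---|---|---|
| $\mathcal D$ | 999,999 | 999,999 |
| $\mathcal P$ | 249,999 | 252,000 |
| $\mathcal G$ | 992 | 1,415 |

### 5.2 Least squares, strong convexity and common fixed points

The upper bounds for $\delta\ge\varepsilon$ in Corollary 4.3 use the Lipschitz constant of $f$ only on the ball of radius $2D$ about $x_0$. They therefore apply to least-squares fidelities.

The SPC lower bound applies as well. Because the instance in Proposition 4.4 has a single fixed point, we may change its objective freely. For $f(x)=\frac12(w+1)^2$, we have $f-f^*\ge w$. So the bound holds with one linear measurement.

For the strongly convex objective $f(x)=w+\frac m2\|x\|^2$, we have $f-f^*\ge w-m/2$. Guaranteeing residual $\varepsilon$ and excess $\delta$ then requires $4\varepsilon(\varepsilon+\delta+m/2)(N+1)\ge1$.

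Finally, let $U_1$ be the map (3) with the parameters of Proposition 4.4, and let $U_2$ be the reflection in $e_0^\perp$. They share the fixed point $x^*$, and $\|x-U_2(x)\|=2|w|$. Taking $\delta=\varepsilon$ shows that no deterministic method can guarantee

$$\max_{i=1,2}\|x-U_i(x)\|<\frac D{\sqrt{2(N+1)}} .$$

Thus the $O(1/N)$ rate for one nonexpansive map does not extend to common fixed points of two.

## 6 Conclusion

The three standard assumptions on a RED-PRO denoiser lead to three different optimal costs. When the objective must be met exactly, pseudo-contractivity saves asymptotically a factor of four over demicontractivity. A convex potential reduces the cost to its square root.

The lower bounds concern deterministic methods in dimension at least $2N+3$, and operations on $f$ are not counted. Two gaps remain. One is a factor of at most $\sqrt2$ for GS denoisers when $\delta=O(\varepsilon)$. The other is at most a logarithmic factor when $\delta\ll\varepsilon$ and $f^*$ is unknown.

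## A The proof of Proposition 3.3

Write $F_k=F(v_k)$, and set

$$V_k=k(k+1)\|F_k\|^2+(k+1)\langle F_k,v_k-v_0\rangle .$$

The iteration can be written in two ways:

$$k(v_k-v_{k-1})=v_0-v_k-2kF_{k-1},\qquad(k+1)(v_k-v_{k-1})=v_0-v_{k-1}-2kF_{k-1}.$$

Pairing the first identity with $(k+1)F_k$ and the second with $kF_{k-1}$ gives

$$V_{k-1}-V_k=k(k+1)\big(\langle F_k-F_{k-1},v_k-v_{k-1}\rangle-\|F_k-F_{k-1}\|^2\big).$$

The right side is nonnegative because $S$ is nonexpansive. Hence $V_N\le V_0=0$. $\square$

## B The proof of Theorem 4.1(i)

**Lower bound.** Take $f=0$ and $s=M^{-1/2}$. With $m_0=0$, define

$$r_j=\min\{s,(s-\xi_j)_+\},\qquad m_j=\max_{i\le j}r_i,\qquad a_j=\sqrt{m_j^2-m_{j-1}^2},\qquad R(x)=-\sum_{j=1}^Ma_je_j .$$

The map $R$ is continuous, and $\|R(x)\|=m_M$. Its zero set is $\{\xi_j\ge s\text{ for all }j\}$, which contains the unit vector $s\sum_je_j$.

Whenever $a_j>0$, we have $a_j\le r_j\le s-\xi_j$. Hence every zero $z$ satisfies

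$$\langle R(x),x-z\rangle\ge\sum_ja_j(s-\xi_j)\ge\|R(x)\|^2 ,$$

so $I-R\in\mathcal D$. If $\xi_k=0$, then $m_k=s$ and $a_j=0$ for all $j>k$. The family is therefore a chain. By Lemma 3.5, the output has residual $s$, which forces $N+1\ge\varepsilon^{-2}$.

**Upper bound with $f^*$ given.** Every $T\in\mathcal D$ satisfies

$$\|T(x)-x^*\|^2\le\|x-x^*\|^2-\|R(x)\|^2. \tag{5}$$

Let $C=\{f\le f^*\}$. Start from $y_0=P_C(0)$ and iterate $y_{k+1}=P_CT(y_k)$. By (5), $\sum_{k=0}^N\|R(y_k)\|^2\le1$. Suppose $N+1\ge\varepsilon^{-2}$. Then either one of the $N$ queried points has residual at most $\varepsilon$, or $y_N$ does. Return that point.

**Upper bound with $f^*$ unknown.** We use a switching rule in the spirit of Polyak [2]. Start with $y=0$ and level $t=+\infty$, and call $T$ at $y$.

- If $\|R(y)\|>\varepsilon$, replace $y$ by $P_{\{f\le t\}}T(y)$.
- Otherwise, record $y$, set $t=f(y)-\delta$, and replace $y$ by $P_{\{f\le t\}}y$.

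Repeat until the budget is spent or $\{f\le t\}$ is empty. Return the last recorded point.

Until a point with excess at most $\delta$ is recorded, we have $t>f^*$. During this period the projections do not increase $\|y-x^*\|$, so (5) allows fewer than $\varepsilon^{-2}$ steps of the first kind. The first recorded point has excess at most $1$, and each later record lowers the excess by at least $\delta$. Thus $\lceil1/\delta\rceil$ records suffice, and further records only lower $f$. $\square$

## C The proof of the bound on $N_{\mathcal P}$

We regularize by a multiple of $f$, as in [15], and confine the iterates to a ball. Let $B$ be the ball of radius $\rho\ge2$ about $0$, with indicator function $\iota_B$.

**Lemma C.1.** *Let $T\in\mathcal D$, $\mu>0$ and $h=\mu f+\iota_B$. If $q\in\partial h(x)$ and $F=R(x)+q$, then*

$$\mu(f(x)-f^*)\le\langle q,x-x^*\rangle\le(\rho+1)\|F\|,\qquad\|R(x)\|\le\frac{\mu+\|F\|}{\sqrt{1-\rho^{-2}}}.$$

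*Proof.* The first two inequalities follow from the subgradient inequality and $\langle R(x),x-x^*\rangle\ge0$.

For the third, the subdifferential sum rule [1] gives $q=\mu g+\nu x/\rho$. Here $g\in\partial f(x)$, $\nu\ge0$, and $\nu=0$ unless $\|x\|=\rho$. Also $\langle R(x),x\rangle\ge\langle R(x),x^*\rangle\ge-\|R(x)\|$. Therefore

$$(\mu+\|F\|)^2\ge\Big\|R(x)+\frac{\nu x}\rho\Big\|^2\ge\|R(x)\|^2-\frac{2\nu}\rho\|R(x)\|+\nu^2\ge(1-\rho^{-2})\|R(x)\|^2 .\qquad\square$$

Run Algorithm 1 with this $h$ and $\mu=1/(4\delta M)$. By (4) and Lemma C.1, the output satisfies $f(x)-f^*\le\delta$.

To bound $F$, apply Brouwer's theorem to $y\mapsto\mathrm{prox}_h(y-R(y))$ on $B$. This gives $\bar x\in B$ with $-R(\bar x)\in\partial h(\bar x)$. Then $\bar v=\bar x-2R(\bar x)$ is a fixed point of $S=(2T-I)\circ\mathrm{prox}_{2h}$. Since $R$ is $1$-Lipschitz and $R(x^*)=0$,

$$\|\bar v\|\le\rho+2(\rho+1)\le4\rho .$$

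Nonexpansiveness of $S$ gives $\langle F,v_N-\bar v\rangle\ge\|F\|^2$. Together with Proposition 3.3, this yields $\|F\|\le4\rho/M$. By Lemma C.1, $\|R(x)\|\le\varepsilon$ as soon as

$$M\ge\frac{1+16\rho\delta}{4\varepsilon\delta\sqrt{1-\rho^{-2}}}.$$

The choice $\rho=2$ gives $O(1/(\varepsilon\delta))$ calls. The choice $\rho=\max\{2,\delta^{-1/3}\}$ gives the stated constant. $\square$

## D The proof of Theorem 4.1(iii)

**Lower bound.** We couple the objective to a smoothed maximum of affine functions, of the kind used in [9, 8]. Let $H_M=\sum_{i\le M}1/i$, and put

$$\theta_i=\frac1{i\,(M+H_M)},\qquad b_i=\sqrt{\theta_i-\theta_{i+1}} .$$

For a parameter $a>0$, define

$$\ell_0(x)=-aw,\qquad\ell_i(x)=-aw+b_i\xi_i+\theta_i\quad(1\le i\le M),\qquad g=\max\{0,\ell_0,\dots,\ell_M\}.$$

Let $\psi(x)=\min_y\{g(y)+\frac12\|x-y\|^2\}$. This function is convex and $1$-smooth, and $T=I-\nabla\psi=\mathrm{prox}_g$ [1].

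The point $x^*=-\sum_i(\theta_i/b_i)e_i$ satisfies $g(x^*)=0$, and

$$\|x^*\|^2=\frac1{M+H_M}\sum_{i=1}^M\frac{i+1}i=1 .$$

We have $\mathrm{Fix}(T)=\{g=0\}\subset\{w\ge0\}$. So for $f(x)=w$, the point $x^*$ solves (2) and $f^*=0$.

To check the chain property, suppose $\xi_k=\dots=\xi_M=0$. Let $g_k=\max\{0,\ell_0,\dots,\ell_k\}$ and $y=\mathrm{prox}_{g_k}(x)$. The vector $x-y$ lies in the convex hull of $0,\nabla\ell_0,\dots,\nabla\ell_k$. Hence $\langle e_k,y\rangle\ge-b_k$, and $\langle e_j,y\rangle=0$ for $j>k$. It follows that for $j>k$,

$$\ell_j(y)\le\ell_0(y)+\theta_{k+1}\le\ell_k(y).$$

Thus $g(y)=g_k(y)$. Since $g\ge g_k$, we conclude that $T(x)=y$ and $\psi(x)=g_k(y)+\frac12\|x-y\|^2$. Both depend only on $e_1,\dots,e_k$.

Now let $x$ be an output with $\xi_M=0$ and $w\le\delta$, and put $y=T(x)$. The same convex hull argument gives

$$\ell_M(y)\ge-a(\delta+a)-b_M^2+\theta_M=\theta_{M+1}-a(a+\delta).$$

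If the right side is positive, then $g(y)>0$. Every active affine piece then has slope $-a$ along $e_0$, and so $\|R(x)\|\ge a$.

If $\tau<\theta_{M+1}$, we can choose $a>\varepsilon$ with $a(a+\delta)<\theta_{M+1}$, and the method fails. Hence $\tau\ge\theta_{M+1}\ge(M+H_M)^{-2}$. In terms of $N$, this reads

$$N+1+H_{N+1}\ge\tau^{-1/2},$$

which gives both lower bounds in (iii).

**Upper bounds up to constants.** When $f^*$ is unknown, take $h=\frac\varepsilon2f+\iota_B$ with $\rho=2$. Theorem 3.4(b) finds a point $x$, for which some $q\in\partial h(x)$ satisfies $\|R(x)+q\|\le\varepsilon\delta/6$, in $O((\varepsilon\delta)^{-1/2})$ calls. By Lemma C.1, $x$ is an $(\varepsilon,\delta)$-solution.

When $f^*$ is given, let $C=\{f\le f^*\}$, and apply Theorem 3.4(a) with $h=\iota_C$. Since $\frac12\|\nabla\psi\|^2\le\psi-\min\psi$, we obtain

$$N^*_{\mathcal G}(\varepsilon,0)\le\lceil\sqrt2/\varepsilon\rceil .$$

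Use the first bound when $\delta\ge\varepsilon$ and the second when $\delta<\varepsilon$. This gives $N^*_{\mathcal G}=O(\tau^{-1/2})$.

**The asymptotic upper bound.** We follow the accelerated method by a short regularized phase, an idea from [21]. Let $t=\varepsilon+\delta\to0$, and put

$$\Delta=\tau-\tfrac12\varepsilon^2=\varepsilon\big(\delta+\tfrac\varepsilon2\big)\in\big[\tfrac12\varepsilon t,\ \varepsilon t\big].$$

For $\mu>0$, let $h=\mu\,\mathrm{dist}(\cdot,C)$ and $\Psi=\psi-\min\psi+h$. Then $\Psi\ge0$ and $\Psi(x^*)=0$. All $O(\cdot)$ constants below are independent of $\mu$.

By Theorem 3.4(a), $(1+o(1))\Delta^{-1/2}$ calls give a point $p$ with $\Psi(p)\le(1-t^{1/4})\Delta$.

Next consider $\Psi_p=\Psi+\frac\varepsilon2\|\cdot-p\|^2$. Its minimizer lies within distance $\sqrt{2t}$ of $p$. Apply Theorem 3.4(b) from $p$, with the quadratic term included in $h$, using $\lceil t^{1/4}\Delta^{-1/2}\rceil$ further calls. This gives $x$ and $v\in\partial\Psi_p(x)$ with $\|v\|=O(\varepsilon t)$. By strong convexity,

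$$\Psi(x)+\frac\varepsilon2\|x-p\|^2\le\Psi(p)+\frac{\|v\|^2}{2\varepsilon}\le\big(1-t^{1/4}+O(t)\big)\Delta. \tag{6}$$

In particular, $\|x-p\|=O(\sqrt t)$. Write $v-\varepsilon(x-p)=R(x)+q$, where $q$ is a subgradient of $\mu\,\mathrm{dist}(\cdot,C)$ at $x$. Then $\|R(x)+q\|\le c_1\varepsilon\sqrt t$ for an absolute constant $c_1$. Choosing $\mu=\varepsilon(1-c_1\sqrt t)$ gives $\|R(x)\|\le\varepsilon$.

Suppose that $\mathrm{dist}(x,C)>\delta$. Then $\|q\|=\mu$, so $\|R(x)\|\ge\varepsilon(1-2c_1\sqrt t)$. Hence

$$\Psi(x)\ge\tfrac12\|R(x)\|^2+\mu\delta\ge\big(1-O(\sqrt t)\big)\Delta .$$

For small $t$, this contradicts (6). Therefore $f(x)-f^*\le\mathrm{dist}(x,C)\le\delta$, and the total number of calls is $(1+o(1))\Delta^{-1/2}$. $\square$

## E The proof of Corollary 4.3

For $\delta\ge\varepsilon$, we have $\varepsilon\delta\le\tau\le2\varepsilon\delta$, so the claim follows from Theorem 4.1.

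For $0<\delta<\varepsilon$, we bisect on the level, as in [4, 32]. The three methods above for $\delta=0$ use $C$ only through the fact that it is a closed convex set containing $x^*$. They therefore succeed with $C=\{f\le t\}$ whenever $t\ge f^*$.

Start from the interval $[f(0)-1,f(0)+1]$, which contains $f^*$, and run the method at its upper endpoint. Then repeat the following at the midpoint $t$ of the current interval. Run the method with $C=\{f\le t\}$, and use one more call to test whether its output satisfies $f(x)\le t$ and $\|R(x)\|\le\varepsilon$.

- If it does, keep $x$ and make $t$ the upper endpoint.
- If it does not, or if $C$ is empty, then $t<f^*$. Make $t$ the lower endpoint.

The lower endpoint never exceeds $f^*$. After $\lceil\log_2(2/\delta)\rceil$ rounds, the kept point is an $(\varepsilon,\delta)$-solution. Since $\delta<\varepsilon$, Theorem 4.1 shows that each round costs $O(1+N^*_{\mathcal K}(\varepsilon,\delta))$ calls. $\square$
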